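# THE PRICE OF UNBIASED MOMENTUM IN DISCOUNTED REGRET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Clipped Adam with its original bias correction is known to attain the optimal discounted regret $O(\delta^{-1/2})$ after a burn-in period, where $1-\delta$ is the discount factor. We ask whether a better bias correction could remove the burn-in, and prove that none can. Our lower bounds cover every deterministic estimator that is unbiased whenever the gradient's mean is constant in time, combined with any fixed monotone update rule. For all such learners, peak regret times long-run regret is $\Omega(\delta^{-1}\log(1/\delta))$. The best guarantee valid at all times is therefore $\Theta(\sqrt{\log(1/\delta)/\delta})$. For gradient-adaptive guarantees the loss is polynomial, a factor $\delta^{-1/6+o(1)}$. Adam's own correction attains both limits. We also determine how they change when the first $W$ steps are unrestricted. A warm-up of order $1/\delta$ steps is necessary and sufficient to remove either loss.

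## 1 INTRODUCTION

Adam (Kingma & Ba, 2015) rescales its two moving averages so that each is unbiased when the corresponding moment of the gradient is constant in time. Online learning offers a different design criterion: an optimizer is effective if its increments have small discounted regret (Cutkosky et al., 2023; Ahn & Cutkosky, 2024). This paper studies whether the two criteria are compatible.

Write the discount factor as $\beta=1-\delta$. Without bias correction, clipped Adam has regret $O(\delta^{-1/2})$ in every round, and its bound adapts to the observed gradient norms (Ahn & Cutkosky, 2024). Anonymous (2026) recovers the order $\delta^{-1/2}$ with the correction in place, but only after $T_0\asymp\delta^{-1}\log(1/\delta)$ rounds. The delay comes from a valley in a coefficient sequence, and that paper leaves open whether it reflects a real loss.

The valley is computed from one particular formula, and many other formulas remove the bias. One can initialize with the first gradient, vary the decay rate, mix several averages, or use negative weights. Clipping can also be replaced by another nonlinearity. We therefore ask: *is the transient a defect of Adam's correction, or the price of unbiasedness itself?*

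We show that it is the price of unbiasedness, and we determine that price.

| Learner | Regret at all times | Ratio to the gradient-adaptive bound |
|---|---|---|
| Uncorrected (Ahn & Cutkosky, 2024) | $\Theta(\delta^{-1/2})$ | $\Theta(1)$ |
| Best unbiased learner | $\Theta\big(\sqrt{\log(1/\delta)/\delta}\big)$ | $\delta^{-1/6+o(1)}$ |
| Best unbiased learner with $W\le1/\delta$ free steps | $\Theta\big(\sqrt{\log(e/(\delta W))/\delta}\big)$ | $\delta^{o(1)}\min\{\delta^{-1/6},(\delta W)^{-1/4}\}$ |

Bias-corrected clipped Adam attains the last two rows, with a square-root warm-up in the last. The main work is in the lower bounds, which assume nothing about the signs, sizes or regularity of the estimator's weights.

## 2 RELATED WORK

**Discounted regret of Adam.** Ahn et al. (2024) and Ahn & Cutkosky (2024) analyze Adam as scale-free follow-the-regularized-leader (FTRL; Orabona & Pál, 2018). Nguyen (2025) and Xie et al. (2026) widen the admissible decay rates, and Nguyen gives a tightness example for the resulting algorithm. These works omit or absorb the correction. It is retained by Liu (2026), who treats unclipped Adam, and by Pang (2026) and Anonymous (2026), whose pointwise regret bounds start at $T_0$. The last of these is the closest work and the source of our question. We know of no earlier lower bound that holds across estimators.

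**Bias correction and warm-up.** Shazeer & Stern (2018) view the correction as a decay schedule and propose other schedules with the same unbiasedness property. Kosson et al. (2024) trace large early updates to the first-moment correction. Laing & Orvieto (2025) find that, for $\beta_1=\beta_2$, the correction hurts at a constant learning rate and that a warm-up schedule removes the effect.

**Lower-bound techniques.** Playing against a deterministic learner's known action, and averaging over fair signs, go back to Cover (1965). For a fixed algorithm it is standard to use one instance to force a large step size and another to exploit it (e.g., Syrgkanis et al., 2015). We follow that outline, but our learners have no step size to inspect. We use a martingale inequality and a multiscale argument instead.

## 3 BACKGROUND AND PRELIMINARIES

**Discounted regret.** In round $t$ the learner picks $z_t$ with $\|z_t\|\le D$ and then sees a cost $v_t\in\mathbb R^d$. Fix $\delta\in(0,1/2]$ and $\beta=1-\delta$, and let
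$$\mathrm{Regret}_t:=\max_{\|u\|\le D}\sum_{s=1}^t\beta^{t-s}\langle v_s,z_s-u\rangle .$$

**Assumption 3.1.** The costs satisfy $\mathbb E\|v_t\|^2\le G^2$ for all $t$. They need not be independent.

Up to a constant factor in $G$, this is the mean and variance assumption of Anonymous (2026). Let $\mathsf R_t$ be the supremum of $\mathbb E[\mathrm{Regret}_t]/(DG)$ under it. We study the *peak regret*, the *long-run regret* and the *adaptivity ratio*:
$$\mathsf R_{\max}:=\sup_t\mathsf R_t,\qquad \mathsf R_\infty:=\limsup_{t\to\infty}\mathsf R_t,\qquad \mathsf K:=\sup_{t,\ v_{1:t}\ne0}\frac{\mathrm{Regret}_t}{D\sqrt{\sum_{s\le t}\beta^{t-s}\|v_s\|^2}} .$$
Every deterministic learner satisfies (Appendix A)
$$(6\delta)^{-1/2}\le\mathsf R_\infty\le\mathsf R_{\max}\le\mathsf K\,\delta^{-1/2},\qquad \mathsf K\ge1. \tag{1}$$
Let $\mathrm{clip}_D$ denote projection onto the ball of radius $D$. Ahn & Cutkosky (2024, Theorem 9) prove that the uncorrected learner
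$$z_{t+1}=-\mathrm{clip}_D\big(DS_t/\sqrt{U_t}\big),\qquad S_t:=\sum_{s\le t}\beta^{t-s}v_s,\qquad U_t:=\sum_{s\le t}\beta^{2(t-s)}\|v_s\|^2, \tag{2}$$
has $\mathrm{Regret}_t\le4D\sqrt{U_t}$. Hence it has $\mathsf K\le4$.

Throughout, $0/0:=0$ and $a\vee b:=\max\{a,b\}$. The letters $c,C$ denote positive absolute constants that may change between lines. Subscripts show any further dependence.

### 3.1 Unbiased learners

The lower bounds already hold for one coordinate, so we define the class for $d=1$.

**Definition 3.2.** Let $W\ge1$ be an integer. A deterministic learner is *$W$-unbiased* if, for all $t>W$,
$$z_t=-\Phi(\hat m_t,b_t),$$
where $\hat m_t\in\mathbb R$ and $b_t\ge0$ are functions of $v_1,\dots,v_{t-1}$ and the following conditions hold.

1. $\mathbb E\hat m_t=\mu$ under every finitely supported law with $\mathbb Ev_s=\mu$ for all $s<t$.
2. $\mathbb Eb_t=\nu$ under every finitely supported law with $\mathbb Ev_s^2=\nu$ for all $s<t$.
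3. The rule $\Phi$ takes values in $[-D,D]$, does not depend on $t$, and is non-decreasing in its first argument.

Conditions 1 and 2 are the property that motivates Adam's correction. They hold for all weighted averages of $v_s$ and $v_s^2$ whose deterministic weights sum to one. The estimators may vary arbitrarily with $t$, and everything may be tuned to $\delta,D,G,W$. The first $W$ actions are unrestricted, which allows a warm-up of any shape. The case $W=1$ means no warm-up.

**Adam.** Take $\beta_1=\beta$ and put
$$N_t:=\frac{1-\beta^t}{1-\beta},\qquad N_t':=\frac{1-\beta_2^t}{1-\beta_2},\qquad V_t:=\sum_{s\le t}\beta_2^{t-s}\|v_s\|^2 .$$
Bias-corrected clipped Adam with square-root warm-up plays $z_1=0$ and
$$z_{t+1}=-\mathrm{clip}_D\left(\eta_t\frac{S_t/N_t}{\sqrt{V_t/N_t'}+\epsilon}\right),\qquad \eta_t:=\eta\sqrt{N_t/N_{t\vee W}} . \tag{3}$$
For $d=1$ it is $W$-unbiased. For $W=1$ it is the algorithm of Anonymous (2026).

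## 4 REDUCTION TO A SIGN GAME AND TWO CHALLENGES

In Sections 4–6 we fix a $W$-unbiased learner, rescale so that $D=G=1$, and use only costs $v_t\in\{-1,1\}$.

### 4.1 The sign game

Unbiasedness first forces the estimator to be linear (proof in Appendix A). Portnoy (2022) proves a statement of the same kind for linear models.

**Lemma 4.1 (Linearity).** *There are a non-decreasing $\phi:\mathbb R\to[-1,1]$ and real weights $w_{t,s}$ such that, on every sign sequence and for all $t>W$,*
$$z_t=-\phi(y_t),\qquad y_t:=\sum_{s<t}w_{t,s}v_s,\qquad\sum_{s<t}w_{t,s}=1 .$$

Small long-run regret then forces $\phi$ to be steep, because the learner must react to a small mean (proof in Appendix B).

**Lemma 4.2 (Steepness).** *Let $96\,\delta\,\mathsf R_\infty\le\omega\le2$. There are $u_\star\in[-1,1]$ and $\theta\in\mathbb R$ such that, on every sign sequence and for all $t>W$,*
$$|z_t-u_\star|\ge\tfrac14\min\{1,\ |y_t-\theta|/\omega\}. \tag{4}$$

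Fix such $\omega,u_\star,\theta$. From now on we consider only rounds $t\le1/(2\delta)$, for which $1\le\beta^{-t}\le2$. Define the adversary's *gain* on a set $B$ of rounds as
$$\mathrm{Gain}(B):=\sum_{t\in B}\beta^{-t}v_t(z_t-u_\star).$$
Let $\Gamma_n$ be the maximum of $\mathrm{Gain}(\{1,\dots,n\})$ over sign sequences. This gain is at most $\beta^{-n}\mathrm{Regret}_n$, so
$$\Gamma_n\le2\,\mathsf R_{\max}\qquad\text{and}\qquad\Gamma_n\le2\,\mathsf K\sqrt n. \tag{5}$$

We use two kinds of moves. A *greedy* round plays $v_t=\mathrm{sign}(z_t-u_\star)$, with $\mathrm{sign}(0):=1$, and gains at least $|z_t-u_\star|\ge0$. A *tilted* round plays a fresh random sign whose mean has absolute value $\mu$. It loses at most $4\mu$ in expectation.

### 4.2 Two challenges

For Adam, the newest cost has weight about $1/t$. Greedy play then gains about $\min\{1,1/(t\omega)\}$ per round, and the sum is logarithmic. This reasoning fails for general weights in two ways.

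**Challenge 1: feedback.** Greedy play pushes $y_t$ toward $\theta$. With suitably designed weights, this feedback could keep $|y_t-\theta|$ much smaller than the weights themselves.

**Challenge 2: delay.** We know only that the weights sum to one. The learner may give recent costs almost no weight and put the mass on old costs.

## 5 BLOCK-GAIN BOUND (RESOLVING CHALLENGE 1)

Under fair random signs there is no feedback, and the gain is a martingale. If recent costs carry weight, this martingale has large quadratic variation. Some sign sequence must then have large gain.

**Lemma 5.1 (Block gain).** *Let $B$ be an interval of $\ell$ rounds and let $h>0$. Suppose that $k$ rounds $t\in B$ satisfy $t>W$ and $\sum_{s\in B,\,s<t}|w_{t,s}|\ge h$. Then, after any history preceding $B$, some choice of signs on $B$ gives*
$$\mathrm{Gain}(B)\ge c\,\frac k\ell\,\min\{\sqrt\ell,\ h/\omega\}.$$

The proof is in Appendix C. Since the history is arbitrary, gains from disjoint blocks can be added.

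## 6 RECENT-WEIGHT BOUND (RESOLVING CHALLENGE 2)

**Proposition 6.1 (One epoch).** *Let $\ell,J\ge1$ be integers, let $M\ge2$ be even, and put*
$$n:=\ell M^J,\qquad p:=\tfrac12\,32^{-J},\qquad h:=\Big(\frac{p}{512M}\Big)^J .$$
*Suppose that $2W\le n\le1/(2\delta)$ and $h\ge\omega$. Then at least one of the following holds.*

*(i) $\Gamma_n\ge pn/(32M)$.*

*(ii) After any history of length $n/2$, some choice of signs on the epoch $(n/2,n]$ gains at least $c\,pM^J\min\{\sqrt\ell,\ h/\omega\}$.*

**Proof sketch.** Divide the first $n$ rounds into an $M$-ary tree of blocks with leaves of length $\ell$. Ask how far the costs inside a block can move the estimates inside the same block. At the root they can move them by $1$, by unbiasedness.

If this influence survives down to the leaves, Lemma 5.1 gives (ii). Otherwise it drops sharply between some level and the next. The adversary can then displace the estimates in a child block by slightly tilting the earlier part of its parent. Greedy play inside the child cannot undo the displacement, which gives (i). The full proof is in Appendix D.

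## 7 FINAL DISCOUNTED REGRET BOUNDS

For $1\le W\le1/\delta$, define
$$L:=\log\frac{e}{\delta W},\qquad\bar W:=W\vee\delta^{-1/3},\qquad\kappa:=(\delta\bar W)^{-1/4}=\min\{\delta^{-1/6},(\delta W)^{-1/4}\}.$$
We first record what Adam achieves, in any dimension and with no burn-in (proof in Appendix E).

**Proposition 7.1 (Adam).** *Consider (3) with $1-\beta_2=r\delta$, $r\in(0,1]$ and $0\le\epsilon\le G$. If $\eta=D/(x\sqrt\delta)$ with $x>0$, then*
$$\mathsf R_\infty\le C_r\,\frac{x+1/x}{\sqrt\delta},\qquad\mathsf R_{\max}\le C_r\,\frac{x+L/x}{\sqrt\delta}.$$
*If $r=1$, $\epsilon=0$ and $\eta=D\kappa\sqrt{\bar W}$, then $\mathsf K\le C\kappa$.*

**Theorem 7.2 (The price of unbiasedness).** *Let $\delta\in(0,1/2]$ and $1\le W\le1/\delta$. Every $W$-unbiased learner satisfies the following bounds.*

***Part I (Peak and long-run regret).***
$$\boxed{\ \mathsf R_{\max}\cdot\mathsf R_\infty\ \ge\ c\,L/\delta\ }$$
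*In particular, $\mathsf R_{\max}\ge c\sqrt{L/\delta}$.*

***Part II (Adaptivity).***
$$\boxed{\ \mathsf K\ \ge\ \kappa\,\exp\big(-C\log^{2/3}(1/\delta)\big)\ }$$
*If $W\ge\delta^{-1/3-\gamma}$ for a fixed $\gamma>0$, then $\mathsf K\ge c_\gamma\kappa$.*

Proposition 7.1 with $x\in[1,\sqrt L]$ matches Part I along the whole trade-off. Its last claim matches Part II up to the displayed subpolynomial factor, and up to a constant when $W\ge\delta^{-1/3-\gamma}$.

*Proof of Part I.* By (1), the claim holds if $\delta W$ is bounded below by an absolute constant. It also holds if $\mathsf R_{\max}\ge\delta^{-3/5}$. So assume that $\delta W$, and hence $\delta$, is sufficiently small, and that $\mathsf R_{\max}<\delta^{-3/5}$. Put $\omega:=96\delta\mathsf R_\infty$. By (1),
$$\sqrt\delta\le\omega\le96\,\delta^{2/5}\le2 .$$

Take $J=1$ and $\ell=\lceil\delta^{-2/3}\rceil$. Let $M$ be any power of two with
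$$\max\{\delta^{-1/6},\,2W/\ell\}\le M\le1/(2\delta\ell). \tag{6}$$
Then $2W\le n=\ell M\le1/(2\delta)$ and $h=2^{-15}/M\ge2^{-14}\delta^{1/3}\ge\omega$, so Proposition 6.1 applies.

Alternative (i) would give $\Gamma_n\ge2^{-11}\ell>2\delta^{-3/5}$, contradicting (5). Hence (ii) holds. Since $M\sqrt\ell\ge\delta^{-1/2}\ge1/\omega$, the epoch $(n/2,n]$ yields a gain of at least $c/\omega$ after any history.

The endpoints in (6) have ratio at least $\frac14(\delta W)^{-1/6}$. There are therefore at least $cL$ admissible values of $M$, and their epochs are disjoint. Collect these gains in order and play greedily in all other rounds. By (5),
$$2\,\mathsf R_{\max}\ge\frac{cL}{\omega}=\frac{cL}{96\,\delta\,\mathsf R_\infty}.\qquad\square$$

*Proof of Part II.* Since $\mathsf K\ge1$, we may assume that $\kappa$ exceeds a large constant, depending on $\gamma$ for the second claim. Then $\delta$ is small and $3\bar W\le1/(2\delta)$. We may also assume $\mathsf K\le\kappa$. By (1), Lemma 4.2 applies with $\omega:=96\kappa\sqrt\delta$. This value satisfies
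$$\sqrt\delta\le\omega\le96\,\delta^{1/3},\qquad\frac1\omega=\frac{\kappa\sqrt{\bar W}}{96},\qquad\omega\bar W=96(\delta\bar W^3)^{1/4}\ge1 .$$

Take $J=\lceil\log^{1/3}(1/\delta)\rceil$ for the first claim and $J=\lceil1/\gamma\rceil$ for the second. In both cases $\frac p{512}\omega^{-1/J}\ge2$ for small $\delta$. Let $M$ be the largest even integer not exceeding this number. Then
$$h\ge\omega,\qquad M\le\delta^{-1/(2J)},\qquad (p/1024)^J/\omega\le M^J\le1/\omega\le\bar W .$$
With $\ell=\lceil2\bar W/M^J\rceil$ we have $2\bar W\le n\le3\bar W$.

Either alternative of Proposition 6.1 gives $\Gamma_n\ge c\,p\min\{n/M,\,M^J\}$. For (ii), play greedily in the first $n/2$ rounds. By (5),
$$\mathsf K\ge\frac{\Gamma_n}{2\sqrt{3\bar W}}\ge2^{-CJ^2}\,\kappa\,\min\big\{1,\ \omega\bar W\delta^{1/(2J)}\big\}.$$
For the first choice of $J$, both $J^2$ and $\log(1/\delta)/J$ are $O(\log^{2/3}(1/\delta))$. For the second, $\omega\bar W\ge\delta^{-3\gamma/4}$ and $\delta^{1/(2J)}\ge\delta^{\gamma/2}$, so the minimum equals $1$. $\square$

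### 7.1 Burn-in and warm-up consequences

Both corollaries follow directly from (1), Proposition 7.1 and Theorem 7.2.

**Corollary 7.3 (Burn-in).** *Every $1$-unbiased learner with optimal long-run regret $\mathsf R_\infty=O(\delta^{-1/2})$ has $\mathsf R_{\max}=\Omega(\delta^{-1/2}\log(1/\delta))$. For Adam as in Proposition 7.1, with $W=1$ and $\eta=\Theta_r(D/\sqrt\delta)$,*
$$\mathsf R_{\max}=\Theta_r\big(\delta^{-1/2}\log(1/\delta)\big).$$

This is the tuning used by Anonymous (2026). The threshold in that paper's pointwise bound therefore cannot be dropped, and no other correction allows it to be dropped. The true penalty is a logarithmic factor, far below the valley depth $\Theta_r(\delta^{-1/2})$ found there.

**Corollary 7.4 (Warm-up).** *As $\delta\to0$, $W$-unbiased learners with $\mathsf R_{\max}=O(\delta^{-1/2})$ exist if and only if $W=\Omega(1/\delta)$. The same holds for $\mathsf K=O(1)$.*

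**Remark 7.5 (Determinism is needed).** Let $d=1$ and let the $\xi_t$ be independent and uniform on $[-1,1]$. The randomized estimator $\hat m_{t+1}=(S_t+\xi_t\sqrt{U_t})/N_t$ is unbiased. Play $z_{t+1}=-D\hat m_{t+1}/|\hat m_{t+1}|$. Averaged over $\xi_t$, this action equals (2). Its expected regret is thus at most $4D\sqrt{U_t}$ on every fixed cost sequence. This uses the known equivalence of perturbation and regularization in one dimension (Abernethy et al., 2014).

## 8 DISCUSSION

An unbiased estimator must report a constant signal at full strength from its first observations. A good long-run rule must react to weak signals. Together these requirements make the early actions too sensitive, and each doubling of time over a polynomial range costs the same amount of regret. Rearranging the weights does not avoid this cost, and Adam's formula already pays the minimum order.

**Limitations.** Our lower bounds concern discounted regret. They do not give lower bounds for finding stationary points, where the transient is amortized and the leading term in Anonymous (2026) is unaffected.

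Definition 3.2 requires unbiasedness under dependent costs, as Adam's estimators provide. Nonlinear estimators that are unbiased only for independent costs are not covered.

The constants are not optimized, so the results describe the regime $\beta\to1$. For short warm-ups, Part II determines the exponent $1/6$ but leaves a subpolynomial gap.

## A AUXILIARY FACTS AND PROOF OF LEMMA 4.1

We use the following standard fourth-moment estimates.

**Lemma A.1.** *Let $X=\sum_sa_s(v_s-\mathbb Ev_s)$, where the $v_s$ are finitely many independent signs with $|\mathbb Ev_s|\le1/2$. Let $\sigma^2=\mathbb EX^2$. Then*
$$\mathbb E|X|\ge\sigma/\sqrt3,\qquad\min\{\mathbb P(X\ge0),\mathbb P(X\le0)\}\ge\tfrac1{12},\qquad\mathbb P(|X|\ge\sigma/2)\ge\tfrac3{16}.$$

*Proof.* Assume $\sigma>0$. A sign with mean $\mu$ has kurtosis $(1+3\mu^2)/(1-\mu^2)\le3$, so $\mathbb EX^4\le3\sigma^4$. Hölder's inequality gives $\sigma^2\le(\mathbb E|X|)^{2/3}(\mathbb EX^4)^{1/3}$, which is the first claim. The second follows from $\frac12\mathbb E|X|=\mathbb EX_+\le\sigma\sqrt{\mathbb P(X>0)}$, applied to $X$ and $-X$. The third is the Paley–Zygmund inequality for $X^2$. $\square$

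*Proof of (1).* We have $\mathrm{Regret}_t=\sum_s\beta^{t-s}\langle v_s,z_s\rangle+D\|S_t\|$. Use independent fair costs $\pm G$ in one coordinate. The sum has mean zero, so Lemma A.1 gives
$$\mathsf R_\infty\ge(3(1-\beta^2))^{-1/2}\ge(6\delta)^{-1/2}.$$
Jensen's inequality gives $\mathsf R_{\max}\le\mathsf K\delta^{-1/2}$. Any $v_1\neq0$ with $\langle v_1,z_1\rangle\ge0$ shows that $\mathsf K\ge1$. $\square$

*Proof of Lemma 4.1.* Condition 2, applied to point masses, gives $b_t=1$ on every sign sequence. Put $\phi:=\Phi(\cdot,1)$.

Let $P$ be the uniform law on $\{-1,1\}^{t-1}$. Condition 1 gives $\mathbb E_P\hat m_t=0$. We can therefore write $\hat m_t=\sum_sw_{t,s}v_s+f$, where $f$ is orthogonal in $L^2(P)$ to the constants and to every $v_s$.

For small $a>0$, the measure $(1+af)P$ is a probability law under which every $v_s$ has mean zero. Under this law $\hat m_t$ has mean $a\,\mathbb E_Pf^2$, so $f=0$. The point mass at $(1,\dots,1)$ then gives $\sum_sw_{t,s}=1$. $\square$

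## B PROOF OF LEMMA 4.2 (STEEPNESS)

**Step 1 (A narrow transition).** Put $\mu=\omega/4\le1/2$. Use independent signs of mean $\mu$ and the comparator $-1$. Before discounting, round $s$ contributes $\mu\,\mathbb E[1+z_s]\ge0$ to the expected regret.

For $s>W$ we have $\mathbb Ey_s=\mu$, so $\mathbb P(y_s\le\mu)\ge1/12$ by Lemma A.1. Monotonicity gives $\mathbb E[1+z_s]\ge(1-\phi(\mu))/12$. Summing and letting $t\to\infty$,
$$\mathsf R_\infty\ge\frac{\mu(1-\phi(\mu))}{12\delta}.$$
Since $\mu\ge24\delta\mathsf R_\infty$, we get $\phi(\mu)\ge1/2$. By symmetry, $\phi(-\mu)\le-1/2$.

**Step 2 (A point that is steep at all scales).** We use the covering argument behind the Hardy–Littlewood maximal inequality. For $|a|<1/2$ let $q(a):=\inf\{y:\phi(y)\ge a\}$. This function is non-decreasing with values in $[-\mu,\mu]$. We claim that some $a\in[-1/4,1/4]$ satisfies
$$q(a+x)-q(a-x)\le4\omega x\qquad\text{for all }0<x<1/4. \tag{7}$$

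Suppose not. Then $[-1/4,1/4]$ is covered by open intervals $(a-x,a+x)$ that violate (7). Take a minimal finite subcover. Its radii sum to at least $1/4$, so the increments of $q$ over its intervals sum to more than $\omega$. But a minimal cover by intervals splits into two families of pairwise disjoint intervals. The same sum is therefore at most $2\cdot2\mu=\omega$, a contradiction.

Put $\theta:=q(a)$ and $u_\star:=-a$. If $|\phi(y)-a|<x<1/4$, then both $y$ and $\theta$ lie in $[q(a-x),q(a+x)]$, so $|y-\theta|\le4\omega x$. Hence $|\phi(y)-a|\ge\min\{1/4,\ |y-\theta|/(4\omega)\}$ for every $y$. This is (4). $\square$

## C PROOF OF LEMMA 5.1 (BLOCK GAIN)

We use the weak-type square-function inequality of Burkholder (1973, Theorem 3.1). For martingale differences $d_1,\dots,d_\ell$ and $\lambda>0$,
$$\lambda\,\mathbb P\Big(\sum_id_i^2>\lambda^2\Big)\le3\,\mathbb E\Big|\sum_id_i\Big|. \tag{8}$$

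Assume $k\ge1$, fix the history, and play independent fair signs on $B$. For each of the $k$ given rounds, write $y_t-\theta=a_t+X_t$. Here $a_t$ is fixed and $X_t=\sum_{s\in B,\,s<t}w_{t,s}v_s$.

The variable $X_t$ is symmetric, and $\mathbb EX_t^2\ge h^2/\ell$ by Cauchy–Schwarz. By Lemma A.1, $|a_t+X_t|\ge h/(2\sqrt\ell)$ with probability at least $3/32>1/12$. On that event, (4) gives
$$|z_t-u_\star|\ge\tau:=\tfrac14\min\{1,\ h/(2\omega\sqrt\ell)\}.$$

Let $Z\le k$ count the given rounds in which this inequality holds. Since $\mathbb EZ\ge k/12$, we have $\mathbb P(Z>k/24)\ge1/24$.

The terms $d_t=\beta^{-t}v_t(z_t-u_\star)$, $t\in B$, are martingale differences with $\sum_td_t^2\ge\tau^2Z$. Inequality (8) with $\lambda=\tau\sqrt{k/24}$ gives $\mathbb E|\mathrm{Gain}(B)|\ge c\tau\sqrt k$. The gain has mean zero, so its maximum is at least $\frac12\mathbb E|\mathrm{Gain}(B)|$. Finally,
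$$\tau\sqrt k\ge\tfrac18\sqrt{k/\ell}\,\min\{\sqrt\ell,h/\omega\}\ge\frac{k}{8\ell}\min\{\sqrt\ell,h/\omega\}.\qquad\square$$

## D PROOF OF PROPOSITION 6.1 (ONE EPOCH)

**Step 1 (Influence within a block).** Put $\rho:=p/(512M)$ and $h_j:=\rho^{J-j}$, so that $h_0=h$ and $h_J=1$. For $0\le j\le J$, partition $\{1,\dots,n\}$ into consecutive *level-$j$ blocks* of length $\ell M^j$. For such a block $B$, define
$$y_t^B(v):=\sum_{s\in B,\,s<t}w_{t,s}v_s,\qquad k(B):=\max_{v\in\{-1,1\}^B}\#\{t\in B:\ t>n/2,\ |y_t^B(v)|\ge h_j\}.$$
All counted rounds exceed $W$. Let $P_j:=\frac1n\sum_Bk(B)$, where the sum runs over level-$j$ blocks. The all-ones sequence gives $P_J=1/2=32^Jp$.

**Step 2 (The case $P_0\ge p$).** Since $M$ is even, each level-$0$ block lies in one half of $\{1,\dots,n\}$. Blocks in the first half have $k(B)=0$. Each block in the second half has at least $k(B)$ rounds with $\sum_{s\in B,\,s<t}|w_{t,s}|\ge h$.

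Apply Lemma 5.1 to the blocks of the second half in order. Since $\sum_Bk(B)/\ell\ge pM^J$, we obtain (ii).

**Step 3 (A drop in influence).** Now suppose $P_0<p$. Let $j+1$ be the least level with $P_{j+1}\ge32^{j+1}p$. Then $P_j<32^jp$, so
$$P_{j+1}-25P_j\ge7p. \tag{9}$$
For each level-$(j+1)$ block $B$, fix signs $v^B$ that attain $k(B)$. For each of its $M$ children $B'$, and each $t\in B'$ with $t>n/2$, put
$$e_t:=y_t^B(v^B)-y_t^{B'}(v^B)=\sum_{s\in B,\ s<\min B'}w_{t,s}v_s^B .$$
Let $E(B')$ be the set of these rounds with $|e_t|\ge h_{j+1}/2$. Such a round belongs to $E(B')$ whenever $|y_t^B(v^B)|\ge h_{j+1}$ and $|y_t^{B'}(v^B)|<h_j$. Therefore
$$\sum_{B'\subset B}|E(B')|\ge k(B)-\sum_{B'\subset B}k(B'). \tag{10}$$

**Step 4 (The adversary).** Treat the level-$(j+1)$ blocks in order. In block $B$, draw a uniform child $B'$ and an independent fair sign $\xi$. In the rounds of $B$ before $B'$, play conditionally independent signs with means $4\rho\,\xi\,v_s^B$. Play greedily in the rest of $B$.

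Condition on $B'$ and on the history before $B$. For $t\in E(B')$,
$$y_t-\theta=\big(a_t+4\rho\,\xi e_t+X_t\big)+y_t^{B'}(v).$$
Here $a_t$ is fixed and, given $\xi$, the variable $X_t$ is a centered sum as in Lemma A.1.

With probability $1/2$, the term $\xi e_t$ has the sign of $a_t$. Given this, with probability at least $1/12$, $X_t$ has that sign or vanishes. So with probability at least $1/24$, the bracket has absolute value at least $2\rho h_{j+1}=2h_j$.

Whatever signs are played in $B'$, at most $k(B')$ of its rounds $t>n/2$ have $|y_t^{B'}(v)|\ge h_j$. The expected number of rounds of $E(B')$ with $|y_t-\theta|\ge h_j$ is therefore at least
$$|E(B')|/24-k(B').$$
Since $h_j\ge\omega$, each such round gains at least $1/4$ by (4). All other greedy rounds have non-negative gain.

**Step 5 (Total gain).** Average over $B'$ and sum over $B$. By (10) and (9), the greedy rounds gain in expectation at least
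$$\frac14\cdot\frac nM\left(\frac{P_{j+1}-P_j}{24}-P_j\right)\ge\frac{7pn}{96M}\ge\frac{pn}{16M}.$$
The tilted rounds lose at most $4\cdot4\rho\cdot n=pn/(32M)$ in expectation. Some sign sequence therefore gains at least $pn/(32M)$, which is (i). $\square$

## E PROOF OF PROPOSITION 7.1 (ADAM)

Steps 1–3 adapt the scale-free FTRL analysis of Orabona & Pál (2018), together with the monotonicity and case-splitting arguments of Nguyen (2025) and Anonymous (2026). We use $N_t\le N_t'\le N_t/r$ and $N_t\le1/\delta$. We also use $N_t\ge a/2$ for $0\le a\le\min\{t,1/\delta\}$, which follows from $1-e^{-\delta a}\ge\delta a/2$.

**Step 1 (Monotonicity).** Update (3) reads $z_{t+1}=-\mathrm{clip}_D(S_t/\lambda_t)$, where $\lambda_0:=0$ and
$$\lambda_t:=\frac{\sqrt{N_{t\vee W}}}{\eta}\Big(\sqrt{N_tV_t/N_t'}+\epsilon\sqrt{N_t}\Big).$$
For $t\ge2$,
$$\frac{\beta_2N_{t-1}'}{N_t'}=1-\frac1{N_t'}\ge1-\frac1{N_t}=\frac{\beta N_{t-1}}{N_t}.$$
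Together with $V_t\ge\beta_2V_{t-1}$, this gives $N_tV_t/N_t'\ge\beta N_{t-1}V_{t-1}/N_{t-1}'$. Hence $\lambda_t\ge\beta\lambda_{t-1}$ for all $t\ge1$.

**Step 2 (Decomposition).** Let $\Psi_t:=\max_{\|z\|\le D}\{-\langle S_t,z\rangle-\lambda_t\|z\|^2/2\}$. The maximum is attained at $z_{t+1}$. Step 1 and strong concavity give
$$\Psi_t\le\beta\Psi_{t-1}-\tfrac{\beta\lambda_{t-1}}2\|z_{t+1}-z_t\|^2-\langle v_t,z_{t+1}\rangle .$$
Consequently,
$$\langle v_t,z_t\rangle+\Psi_t-\beta\Psi_{t-1}\le A_t:=\min\Big\{2D\|v_t\|,\ \frac{\|v_t\|^2}{2\beta\lambda_{t-1}}\Big\}.$$
Since $\Psi_0=0$ and $D\|S_t\|\le\Psi_t+\lambda_tD^2/2$, telescoping yields
$$\mathrm{Regret}_t\le\frac{\lambda_tD^2}2+\sum_{s\le t}\beta^{t-s}A_s. \tag{11}$$

**Step 3 (The summands).** We claim that
$$A_s\le\Big(2\sqrt2\,D+\frac{2\eta}{\sqrt{rN_{s\vee W}}}\Big)\frac{\|v_s\|^2}{\sqrt{V_s}},\qquad Q_t:=\sum_{s\le t}\beta^{t-s}\frac{\|v_s\|^2}{\sqrt{V_s}}\le2\sqrt{V_t}. \tag{12}$$
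If $\|v_s\|^2>V_s/2$, use the first term of the minimum. If $0<\|v_s\|^2\le V_s/2$, then $s\ge2$, $V_{s-1}\ge V_s/2$ and $N_{(s-1)\vee W}\ge N_{s\vee W}/2$. In that case $\lambda_{s-1}\ge\sqrt{rN_{s\vee W}V_s}/(2\eta)$, and we use the second term with $\beta\ge1/2$.

The bound on $Q_t$ telescopes from $\|v_s\|^2/\sqrt{V_s}\le2(\sqrt{V_s}-\beta\sqrt{V_{s-1}})$, which holds because $\sqrt{\beta_2}\ge\beta$.

**Step 4 (Expected regret).** Jensen's inequality gives $\mathbb E\lambda_t\le2G/(\eta\delta)$ and $\mathbb EQ_t\le2G\sqrt{N_t/r}$.

Because $W/2\le N_{s\vee W}\le1/\delta$, the rounds $s\le t$ split into $O(L)$ intervals on each of which $N_{s\vee W}$ varies by at most a factor of two. For such an interval $I$ with last round $s'$,
$$\mathbb E\sum_{s\in I}\frac{\beta^{t-s}\|v_s\|^2}{\sqrt{N_{s\vee W}V_s}}\le\sqrt{2/N_{s'\vee W}}\ \mathbb EQ_{s'}\le C_rG .$$
Thus (11) and (12) give, for every $t$,
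$$\mathbb E[\mathrm{Regret}_t]\le C_rG\Big(\frac{D^2}{\eta\delta}+\frac D{\sqrt\delta}+\eta L\Big).$$

As $t\to\infty$, the contribution of the finitely many rounds with $N_s<1/(2\delta)$ vanishes, since $\mathbb EA_s\le2DG$. The remaining rounds form a single interval of the above kind. So $L$ can be replaced by $1$ in the limit. Substituting $\eta=D/(x\sqrt\delta)$ and using $1\le x+1/x$ proves the first two claims.

**Step 5 (Adaptivity).** Let $r=1$, $\epsilon=0$ and $\eta=D\kappa\sqrt{\bar W}$. The first term of (11) is at most
$$\frac{D^2\sqrt{V_t}}{2\eta\sqrt\delta}=\frac{D\kappa\sqrt{V_t}}2.$$
Rounds with $s\vee W\ge\bar W$ have $N_{s\vee W}\ge\bar W/2$. By (12) and $\kappa\ge1$, they contribute at most $CD\kappa\sqrt{V_t}$.

Other rounds exist only if $\bar W=\delta^{-1/3}=\kappa^2$, and then there are fewer than $\kappa^2$ of them. By $A_s\le2D\|v_s\|$ and Cauchy–Schwarz, they contribute at most $2D\kappa\sqrt{V_t}$. Hence $\mathsf K\le C\kappa$. $\square$
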